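# A Short Proof of the Regret and Stability Guarantees of A$^k$-UCB in Multi-hop Wireless Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Park, Kang, and Joo proposed A$^k$-UCB, a low-complexity scheme that schedules wireless links while learning their rates. Their main result is that it has logarithmic $\frac{k-1}{k+1}$-regret and stabilizes a $\frac{k-1}{k+1}$ fraction of the capacity region. We give a short, self-contained proof of both statements, with the original constants. The key observation is that the index of an idle link barely changes, so the total improvement that the scheduler can make in a frame is small on every sample path. The argument needs no classification of matchings, stopping times, or recursion. It also raises the guaranteed fraction to any value below $\frac{k}{k+1}$.

**Index Terms**—Link scheduling, combinatorial bandits, augmentation, regret, rate stability.

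## I. Introduction

A link scheduler must repeatedly choose a set of non-interfering links so that no queue grows out of control. When link rates are known, maximum weight matching does this throughout the interior of the capacity region [2]. So does the cheaper pick-and-compare rule, which tests one random candidate against the current schedule [3]. Sanghavi, Bui, and Srikant [4] made the comparison local by using augmentations with at most $k$ new links, and obtained a $\frac{k}{k+2}$ fraction of the region. Pettie and Sanders [5] had earlier used short augmentations to approximate maximum weight matchings.

With unknown rates, scheduling becomes a combinatorial bandit problem. The usual analyses of the Upper Confidence Bound (UCB) index [6] rely on an oracle that maximizes the index sum, exactly or approximately, in each slot [7], [8]. Stahlbuhk et al. [9] combined a greedy oracle with a frame structure and obtained half of the capacity region. Kang and Joo [10] replaced the oracle by pick-and-compare. More recently, Wu, Ji, and Li [11] obtained a gap-free regret bound for pick-and-compare with fairness constraints, by tracking how far the indices fall between successive draws of a best schedule (see also [12]).

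Park, Kang, and Joo [1] ran the algorithm of [4] on UCB indices and named the scheme A$^k$-UCB. To our knowledge, theirs is the only earlier analysis of it. Their regret proof uses seven lemmas. It constructs a family of disjoint augmentations that reaches a near-optimal matching in one step. It then cuts the frame at the random times when each poor matching has been played often enough, solves a probability recursion on each piece, and distinguishes whether all these times occur.

In this work, we instead estimate a single quantity from both sides, namely the increase of the index sum in a slot. Its expectation is large when the schedule is poor, whereas its total over $t$ slots is only $O(\sqrt{\log t})$. This comparison gives the following results.

- The $\frac{k}{k+1}$-regret is $O(\sqrt{t\log t})$, uniformly in the queue lengths and link rates.
- The logarithmic bound of [1, Proposition 1] follows by completing a square.
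- The stability result [1, Proposition 2] holds for every fraction below $\frac{k}{k+1}$, with one frame length for the whole scaled region.

The lower estimate adapts ideas from [4], [5], and the concentration and Lyapunov steps are standard. The new ingredient is the upper estimate, Lemma 2, together with its use in place of the play counting of [1]. The only outside results we use are Hoeffding's inequality and the strong law of large numbers for bounded martingale differences.

Sections II and III recall the model and the algorithm. Section IV derives the guarantees from three lemmas, which are proved in the appendices. Section V concludes.

## II. System Model

We use the model of [1]. The network is a graph $\mathcal G=(\mathcal V,\mathcal L)$ with $V\ge2$ nodes, $L\ge1$ links, and maximum degree $\Sigma$. Orientation does not affect interference, so we regard links as edges. The schedule $S_s$ of slot $s$ belongs to the set $\mathcal S$ of matchings. For a vector $x$ and a link set $B$, we write $x(B)=\sum_{i\in B}x_i$.

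Link $i$ has Bernoulli arrivals $a_i(s)$ with mean $\lambda_i$ and rates $X_i(s)\in[0,1]$ with mean $\mu_i$, drawn i.i.d. over slots. The means are unknown, and $X_i(s)$ is seen only after link $i$ has been scheduled in slot $s$. Starting from fixed finite values, the queues obey

$$q_i(s+1)=\big[q_i(s)-X_i(s)\,\mathbb I\{i\in S_s\}\big]^++a_i(s).\tag{1}$$

The network is *rate stable* if $q_i(s)/s\to0$ almost surely for every $i$. The *capacity region* $\Lambda$ consists of the vectors $\lambda$ for which some policy achieves this.

Time is divided into frames of $T$ slots. When discussing one frame, we number its slots $1,\dots,T$ and condition on everything before it. Let $q_i$ be the queue lengths at its start, let $q^*=\max_i q_i$, and set

$$w_i=\frac{q_i}{q^*}\,\mu_i\in[0,1],$$

where $q_i/q^*$ means $1$ if $q^*=0$. Fix a matching $S^*$ of maximum weight $r^*=w(S^*)\le L$. For $\theta\in[0,1]$, the *$\theta$-regret* is

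$$Reg^\theta(t)=t\,\theta\,r^*-\mathbb E\sum_{s=1}^t w(S_s).\tag{2}$$

## III. Augmentation with UCB Index (A$^k$-UCB)

The scheme has an integer parameter $k\ge1$ and a seed probability $p\in(0,1)$. Learning restarts in every frame, and the first $L$ slots are used to schedule each link at least once. Let $\hat\tau_i(s)$ count the plays of link $i$ up to slot $s$, and let $\hat w_i(s)$ be the average of the values $(q_i/q^*)X_i$ observed in those plays. For $s>L$, the index of link $i$ is

$$\bar w_{i,s}=\hat w_i(s-1)+b_{i,s},\qquad b_{i,s}=\frac{c_s}{\sqrt{\hat\tau_i(s-1)}},\qquad c_s=\sqrt{(L+1)\ln s}.\tag{3}$$

The vectors $\bar w_s$ and $b_s$ are nonnegative and are determined by the history $\mathcal F_{s-1}$ up to slot $s-1$.

Write $S=S_{s-1}$. An *augmentation* of $S$ is a path or cycle $A$ whose links lie alternately in and outside $S$, such that the symmetric difference $S\triangle A$ is a matching. In particular, $A$ contains every link of $S$ that touches it. Its *size* is $|A\setminus S|$, and its *gain* is

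$$G_s(A)=\bar w_s(A\setminus S)-\bar w_s(A\cap S).$$

The next schedule is produced as follows [1], [4].

1. Each node independently becomes a seed with probability $p$. Each seed draws a size limit uniformly from $\{1,\dots,k\}$.
2. Each seed grows an alternating path for at most $2k+1$ steps, starting with its link in $S$ if it has one. Steps along $S$ are forced. Every other step draws uniformly from the links outside $S$ at the current end. Growth stops if the required link does not exist or would exceed the size limit. It also stops if the next node is already in use or is requested by another path at the same time. In that case the link is appended only if it belongs to $S$.
3. A path that stops below its limit, with both end links in $S$, is closed into a cycle if a link outside $S$ joins its ends. In particular, if a path that began in $S$ draws a link back to its seed, that link closes it.
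4. This yields a set $\mathcal A_s$ of augmentations whose links outside $S$ are pairwise non-adjacent. Those with positive gain are applied to $S$, giving $S_s$.

We call $g_s=\bar w_s(S_s)-\bar w_s(S_{s-1})$ the *improvement* in slot $s$. Step 4 gives

$$g_s\ \ge\sum_{A\in\mathcal A_s}[G_s(A)]^+\ \ge\ 0.\tag{4}$$

The first relation is an inequality because a link of $S$ shared by two augmentations is removed only once.

## IV. Performance Evaluation

We bound the regret within one frame and then deduce stability. Throughout, let

$$\alpha=\frac{k-1}{k+1},\qquad \gamma=\frac{k}{k+1},\qquad \delta=\left(\frac{\min\{p,1-p\}}{k\Sigma}\right)^{V}.$$

The constants $\alpha$ and $\delta$ are those of [1].

### A. Regret performance in a single frame

The first lemma says that a schedule with a low index sum is improved in expectation.

**Lemma 1.** *For $L<s\le T$,*

$$\mathbb E[g_s\mid\mathcal F_{s-1}]\ \ge\ \delta\,\big(k\,\bar w_s(S^*)-(k+1)\,\bar w_s(S_{s-1})\big).$$

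The second says that little improvement is available in total.

**Lemma 2.** *For $t\le T$, on every sample path,*

$$\sum_{s=L+1}^t g_s\le L(1+c_t).$$

Indeed, whatever the schedule gains is lost by the set of idle links. Idle links receive no samples, so their index sum is replenished only by the slow growth of $c_s$.

The third lemma is the usual cost of replacing weights by indices. Define

$$\varepsilon_s=\gamma\big(w(S^*)-\bar w_s(S^*)\big)+\big(\bar w_s(S_s)-w(S_s)\big).$$

**Lemma 3.** *For $t\le T$,*

$$\mathbb E\sum_{s=L+1}^t\varepsilon_s\le4Lc_t\sqrt t+2.$$

The three proofs are in Appendices A–C.

To state the bound of [1], let $\Delta^\alpha_{\min}$ and $\Delta^\alpha_{\max}$ be the smallest and largest positive values of $\alpha r^*-w(S)$ over $S\in\mathcal S$. If there is no positive value, these gaps are undefined and $Reg^\alpha(t)\le0$ trivially. Part (b) below is [1, Proposition 1].

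**Proposition 1.** *A$^k$-UCB satisfies the following bounds.*

*(a) For $2\le t\le T$,*

$$Reg^\gamma(t)\le Lc_t\Big(8\sqrt t+\frac1\delta\Big).\tag{5}$$

*(b) Whenever the gaps are defined, for $1\le t\le T$,*

$$Reg^\alpha(t)\le\Delta^\alpha_{\max}\left[D_1\frac{\ln t}{(\Delta^\alpha_{\min})^2}+D_2\right],\tag{6}$$

*where*

$$D_1=\Big(1+\frac1\delta\Big)\,4L^2(L+1)\,(|\mathcal S|-1),$$

$$D_2=\frac{|\mathcal S|-1}{\delta}\Big(1+\frac{L\delta\pi^2}{3}+\frac{L(|\mathcal S|-2)\pi^2}{6}\Big)+\frac{1-\delta}{\delta}+\frac{2L\pi^2}{3\delta}.$$

*Proof.* (a) For $s>L$, the definition of $\varepsilon_s$ and $g_s\ge0$ give

$$\gamma r^*-w(S_s)=\gamma\bar w_s(S^*)-\bar w_s(S_s)+\varepsilon_s\ \le\ \gamma\bar w_s(S^*)-\bar w_s(S_{s-1})+\varepsilon_s.$$

By Lemma 1, the right side has expectation at most $\frac{\mathbb E g_s}{(k+1)\delta}+\mathbb E\varepsilon_s$. Each of the initial $\min\{L,t\}\le\sqrt{Lt}$ slots contributes at most $L$ to the regret. Lemmas 2 and 3 therefore yield

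$$Reg^\gamma(t)\le L\sqrt{Lt}+\frac{L(1+c_t)}{(k+1)\delta}+4Lc_t\sqrt t+2.$$

For $t\ge2$ we have $c_t\ge\max\{1,\sqrt L/2\}$. Hence the first and last terms are each at most $2Lc_t\sqrt t$, and the second is at most $Lc_t/\delta$. This proves (5).

(b) For $t=1$, the regret is at most $\Delta^\alpha_{\max}$, and $D_2\ge1$. Now let $t\ge2$. A positive gap forces $r^*>0$ and $k\ge2$, so $16(k+1)\le12k^2\le3/\delta$. We use (5), the inequality $ax-bx^2\le a^2/(4b)$ with $x=\sqrt t$, and $r^*\le Lc_t$ to get

$$\begin{aligned}
Reg^\alpha(t)&=Reg^\gamma(t)-\frac{t\,r^*}{k+1}\\
&\le\frac{16(k+1)L^2c_t^2}{r^*}+\frac{Lc_t}{\delta}\ \le\ \frac{4L^2c_t^2}{\delta\,r^*}\ \le\ \frac{D_1\ln t}{r^*}.
\end{aligned}$$

Since $1/r^*\le1/\Delta^\alpha_{\min}\le\Delta^\alpha_{\max}/(\Delta^\alpha_{\min})^2$, the bound (6) follows. ∎

*Remarks:* The proof works directly with the regret (2), in which good slots offset poor ones. It neither needs nor gives a logarithmic bound on the number of plays of poor matchings, which is the intermediate quantity in [1]. The last display also shows that the gaps and the factor $|\mathcal S|-1$ can be dispensed with.

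### B. Scheduling efficiency

The gaps in (6) depend on the queue lengths and change from frame to frame. The bound (5) is the same in every frame, so it can be inserted directly into the frame-based Lyapunov argument of [1], [9].

**Proposition 2.** *Suppose that $\mu_{\min}=\min_i\mu_i>0$, and let $0\le\theta<\frac{k}{k+1}$. There is a $T_0$ such that A$^k$-UCB is rate stable for every frame length $T\ge T_0$ and every $\lambda\in\theta\Lambda$.*

*Proof.* We first recall why every $\lambda\in\theta\Lambda$ satisfies

$$\sum_i x_i\lambda_i\le\theta\max_{S\in\mathcal S}\sum_{i\in S}x_i\mu_i\qquad\text{for all }x\ge0.\tag{7}$$

By scaling, it suffices to take $\theta=1$. A sum of $t$ uniformly bounded martingale differences is $o(t)$ almost surely. Under a stabilizing policy, (1) thus implies $\lambda_it\le\mu_i\sum_{s\le t}\mathbb I\{i\in S_s\}+o(t)$. Multiplying by $x_i/t$, summing over $i$, and letting $t\to\infty$ gives (7).

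A link with the longest queue is a matching by itself, so $r^*\ge\mu_{\min}$ in every frame. By (5),

$$Reg^\theta(T)\le Lc_T\big(8\sqrt T+1/\delta\big)-(\gamma-\theta)\,\mu_{\min}T\le0$$

for all $T\ge T_0$, where $T_0$ depends on neither $\lambda$ nor the queues.

Let $Q_n=(q_i)$ be the queue vector at the start of frame $n$. Let $Y_i,Z_i\in[0,T]$ be the arrivals and the offered service of link $i$ in that frame. By (1), its queue at the end of the frame is at most $[q_i-Z_i]^++Y_i$, whose square is at most $q_i^2+2T^2+2q_i(Y_i-Z_i)$. Conditional on the past, we have

$$\mathbb E\sum_iq_iY_i\le T\theta q^*r^*\quad\text{by (7)},\qquad \mathbb E\sum_iq_iZ_i=q^*\,\mathbb E\sum_{s=1}^Tw(S_s).$$

It follows that

$$\mathbb E\big[\|Q_{n+1}\|^2-\|Q_n\|^2\mid\text{past}\big]\le2LT^2+2q^*Reg^\theta(T)\le2LT^2.$$

Hence $\mathbb E\|Q_n\|^2=O(n)$, and so $\mathbb E\sum_m\|Q_{m^2}\|^2/m^4<\infty$. This forces $Q_{m^2}/m^2\to0$ almost surely. A queue receives at most $(2m+1)T$ packets between the starts of frames $m^2$ and $(m+1)^2$. Therefore $q_i(s)/s\to0$ almost surely. ∎

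Taking $\theta=\alpha$ gives [1, Proposition 2], which asserts rate stability for arrival rates strictly inside $\alpha\Lambda$ when $T$ is large. The assumption $\mu_{\min}>0$ loses nothing, because otherwise (7) shows that $\Lambda$ has empty interior.

## V. Conclusion

We have derived the regret and stability guarantees of A$^k$-UCB from two facts. A poor schedule is improved in expectation, and the idle links can pay for very little improvement. Comparing the two removes the need to follow individual matchings over time. It also shows that the unchanged algorithm stabilizes every fraction of the capacity region below $\frac{k}{k+1}$.

## Appendix A: Proof of Lemma 1

Condition on $\mathcal F_{s-1}$ and write $S=S_{s-1}$. We prescribe the random choices as in [4], but for one augmentation only, and then average over short augmentations in the manner of [5].

Let $A$ be an augmentation of size $z\in\{1,\dots,k\}$. Let $v$ be an end of $A$, or any of its nodes if $A$ is a cycle. Suppose that $v$ is the only seed, that it draws the limit $z$, and that its $z$ link draws follow $A$. The forced steps then follow $A$ as well. A cycle is closed in Step 3. A path stops at the other end of $A$, because either that node is unmatched in $S$ or the next link would exceed the limit. Since $z\le V$,

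$$\Pr\{A\in\mathcal A_s\}\ge\frac{p(1-p)^{V-1}}{k\,\Sigma^{z}}\ge k^{V-1}\delta\ge k\delta.\tag{8}$$

The components of $S\triangle S^*$ are alternating paths and cycles, from which we make a list of augmentations. A cycle with at most $k$ links of $S^*$ is listed $k$ times. Along every other component, slide a window of $k$ consecutive $S^*$-links, going around if it is a cycle and overhanging both ends if it is a path. For each position with a nonempty window, list the links in the window together with the links of $S$ that touch them. Every entry is an augmentation of size between $1$ and $k$.

Each link of $S^*\setminus S$ lies in exactly $k$ entries, so no augmentation is listed more than $k$ times. Each link of $S\setminus S^*$ touches at most two links of $S^*$, which are consecutive, so it lies in at most $k+1$ entries. By (4) and (8),

$$\begin{aligned}
\mathbb E[g_s\mid\mathcal F_{s-1}]&\ge\sum_A\Pr\{A\in\mathcal A_s\}\,[G_s(A)]^+\ \ge\ \delta\sum_{\text{entries }A}G_s(A)\\
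&\ge\delta\big(k\,\bar w_s(S^*\setminus S)-(k+1)\,\bar w_s(S\setminus S^*)\big).
\end{aligned}$$

Subtracting $\delta\,\bar w_s(S\cap S^*)\ge0$ from the right side gives the lemma. ∎

## Appendix B: Proof of Lemma 2

We may assume $t>L$. Let $\Phi_s=\bar w_s(\mathcal L\setminus S_{s-1})$ be the index sum of the idle links just before the decision in slot $s$. Just after the decision, this sum is $\bar w_s(\mathcal L\setminus S_s)=\Phi_s-g_s$.

A link outside $S_s$ keeps its average and its counter, so by (3) its index grows by at most $c_{s+1}-c_s$. Thus

$$\Phi_{s+1}\le\Phi_s-g_s+L(c_{s+1}-c_s).$$

Sum over $L<s<t$, and use $\Phi_{L+1}\le L(1+c_{L+1})$ and $g_t\le\Phi_t$. ∎

## Appendix C: Proof of Lemma 3

This is the standard UCB estimate (cf. [6]–[8]). A link is scheduled before its rate is seen, so the weighted observations of link $i$ are the initial terms of an i.i.d. sequence in $[0,1]$ with mean $w_i$. By Hoeffding's inequality [13], the average of the first $n$ terms differs from $w_i$ by more than $c_s/\sqrt n$ with probability at most $2e^{-2c_s^2}\le2s^{-4}$.

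Let $N_s$ count the links with $|\hat w_i(s-1)-w_i|>b_{i,s}$. Summing over links and over $n<s$ gives $\mathbb EN_s\le2Ls^{-3}$. No estimate is wrong by more than $1$, so

$$w(S^*)-\bar w_s(S^*)\le N_s,\qquad \bar w_s(S_s)-w(S_s)\le2b_s(S_s)+N_s.$$

Hence $\varepsilon_s\le2b_s(S_s)+2N_s$. Each play of a link raises its counter by one, and therefore

$$\sum_{s=L+1}^tb_s(S_s)\le Lc_t\sum_{n=1}^t n^{-1/2}\le2Lc_t\sqrt t.$$

Together with $\sum_{s>L}2Ls^{-3}\le1/L\le1$, this proves the lemma. ∎
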